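\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\smpi}{{\sc SMPI}}
\newcommand{\smti}{{\sc SMTI}}
\newcommand{\minicr}{{\sc Min-ICR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The Competitive Ratio of Online Interviewing in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stable marriage market with $n$ agents on each side, who know their own preferences only in part and can learn more through interviews. Interviews must continue until some matching is super-stable, that is, stable however the remaining uncertainty is resolved. Rastegari, Goldberg and Manlove proposed to compare an online interview strategy with an offline optimum that knows the true preferences, and left the competitive ratio open. We determine it up to constant factors. If the initial knowledge consists of preference lists with ties, the optimal ratio is $\Theta(n^{3/2})$. It is attained by a deterministic polynomial-time algorithm, and the lower bound holds for randomized algorithms even when only one side has ties. If the initial knowledge consists of arbitrary partial orders, the optimal ratio is $\Theta(n^2)$, the same order as for interviewing every pair. The algorithm rests on a rounding theorem: if a fractional matching nearly satisfies the stability inequalities, then there is an exactly stable matching near each of its quantiles.
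\end{abstract}

\section{Introduction}
\label{sec:intro}
In a \emph{two-sided matching market}, such as the market for medical residents, a clearinghouse looks for a matching from which no two participants would jointly defect. The algorithm of Gale and Shapley \cite{GS62} finds such a \emph{stable} matching from the participants' preference lists. Producing the lists is expensive, however. A hospital may be able to sort applicants into tiers from their files, but it has to interview the members of a tier in order to rank them. The clearinghouse would like to schedule few interviews and still be certain that its matching is stable.

The number of interviews needed varies widely between markets: it can be zero, or quadratic in the number $n$ of agents on each side. Rastegari, Goldberg and Manlove \cite{RGM16} therefore argued that a strategy should be compared with $\OPT$, the least number of interviews that would certify some stable matching in the market at hand. They proved that $\OPT$ is NP-hard to compute. They also gave a small example in which an online strategy needs four interviews where three suffice, and they named the online problem and its competitive ratio as the main direction for future work. The na\"ive strategy, which interviews every pair unless no interview is needed, has ratio $O(n^2)$. We know of no better guarantee in the literature, even for lists with ties.

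We determine the optimal ratio for both forms of initial knowledge considered in \cite{RGM16}. As in that paper, any stable matching is an acceptable outcome, and partners are not required to have interviewed each other.
\begin{itemize}
\item For lists with ties, a deterministic polynomial-time algorithm holds at most $52\sqrt{n|E|}\cdot\OPT\le 52n^{3/2}\cdot\OPT$ interviews, where $E$ is the set of acceptable pairs (Theorem~\ref{thm:upper}). The ties may have any length and may occur on both sides.
\item This is optimal up to a constant factor, for every order of magnitude of $|E|$ from $n$ to $n^2$. The lower bound holds for randomized algorithms with unlimited computation, even if only the women have ties (Theorem~\ref{thm:ties}).
\item For arbitrary partial orders, every randomized algorithm has ratio $\Omega(n^2)$ (Theorem~\ref{thm:posets}).
\end{itemize}

The exponent $3/2$ reflects a choice between two ways of finishing. One can search for a cheap certificate, or one can settle for a stable matching whose certificate is expensive. Our algorithm searches first. It repeatedly solves a linear relaxation of the offline problem and interviews the pairs on which the solutions rely. We show that, even if every solution turns out to be wrong, their \emph{average} nearly satisfies the stability inequalities of the unknown true preferences. The rounding theorem (Theorem~\ref{thm:rounding}) then places a truly stable matching in a narrow window around each quantile of the average. Some window contains few pairs, and the algorithm interviews them all. A longer search gives narrower windows, and the two costs balance after about $n^{3/2}$ rounds.

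\paragraph{Related work}
The interview model is due to Rastegari, Condon, Immorlica and Leyton-Brown \cite{RCIL13}. They sought the stable matching that is optimal for one side, and gave an optimal policy for a setting in which the agents on one side share the same initial knowledge. Drummond and Boutilier \cite{DB14} designed elicitation schemes and evaluated them experimentally.

The closest competitive analysis is that of Bampis et al.\ \cite{BDEMST24}. When the preferences of one side are completely known and those of the other side are completely unknown, they show that a stable matching can be found 1-competitively. For the stable matching that is optimal for the uninformed side they obtain the ratio $\Theta(n)$. They also study the verification of a given matching under two-sided uncertainty. Theorem~\ref{thm:ties} shows that partial knowledge on the uncertain side raises the first ratio from $1$ to $\Omega(n^{3/2})$. The quadratic query lower bounds of \cite{NH90,GNOR19} apply to verification as well as search, and do not separate online from offline algorithms. Ashlagi et al.\ \cite{ACRS25} and Babaioff, Gil and Romm \cite{BGR26} obtain few interviews per agent in random markets. They aim at interim stability, under which a candidate who has not been interviewed is judged by an expected value.

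We use several classical tools. Our relaxation adds interview variables to the stability inequalities of Vande Vate \cite{VV89} and Rothblum \cite{Rot92}; see \cite{HG21} for their super-stable form. For exactly stable fractional matchings, the rounding theorem is due to Teo and Sethuraman \cite{TS98}. Our proof for approximately stable ones combines a quantitative form of the complementary slackness of Roth, Rothblum and Vande Vate \cite{RRV93} with rotations \cite{IL86,GI89}. The lower bounds use the device, going back to Irving and Leather \cite{IL86}, of adding a pair in order to make one rotation precede another.

\section{Preliminary definitions and results}
\label{sec:defs}
\subsection{\smpi, \smti\ and stability}
There is a set $M$ of men and a set $W$ of women, with $|M|=|W|=n$. The acceptable pairs are the edges of a simple bipartite graph $(M\cup W,E)$. We write $E(a)$ for the set of edges at agent $a$, and regard $a$ as ranking these edges. Every agent prefers any of them to being unmatched. For a function $x$ on $E$ and a set $F\subseteq E$, let $x(F)=\sum_{e\in F}x_e$.

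In an instance $I$ of \smpi\ (stable marriage with partial orders and incomplete lists), each agent $a$ has an \emph{initial} partial order on $E(a)$. In the special case \smti, the set $E(a)$ is partitioned into \emph{ties}, possibly of size one, which are strictly ordered. Each agent also has a \emph{true} strict order that extends the initial one, and $\succ$ denotes the profile of true orders.

Two distinct edges share at most one agent, so we omit the agent from the notation. Suppose that $f$ and $e$ share an agent. We write $f>e$ if that agent initially ranks $f$ above $e$, we write $f\sim e$ if the agent initially cannot compare them, and we write $f\succ e$ if the agent truly prefers $f$.

A matching $\mu$ is \emph{stable} if for every $e\notin\mu$ there is an $f\in\mu$ with $f\succ e$. An edge for which this fails \emph{blocks} $\mu$. The matching is \emph{super-stable} in $I$ if for every $e\notin\mu$ there is an $f\in\mu$ with $f>e$. In polynomial time one can find a super-stable matching of an \smpi\ instance or report that there is none \cite{Irv94,RCIIL14}. We use the following standard facts.

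\begin{proposition}[see {\cite[Chapter 1]{GI89}}]\label{prop:opp}
Let $\mu$ and $\nu$ be stable under the same strict profile. Then they match the same agents. If $(m,w)\in\mu\setminus\nu$, then one of $m$ and $w$ prefers $\mu$ to $\nu$, and the other prefers $\nu$ to $\mu$.
\end{proposition}

We say that a stable matching \emph{excludes} an edge if both endpoints of the edge strictly prefer their partners to it. By Proposition~\ref{prop:opp}, such an edge belongs to no stable matching.

\subsection{Interviews}
\label{sec:interviews}
An interview is an edge. After a set $Q\subseteq E$ of interviews, each agent $a$ knows the true order on $Q\cap E(a)$. The agent's \emph{known} order is the transitive closure of this order and the initial one. We call $Q$ \emph{sufficient} if some matching is super-stable with respect to the known orders. Such a matching is stable.

\begin{observation}\label{obs:tie}
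Suppose that the initial order of an agent is a list with ties, and that $f\sim e$ at this agent. After the interviews $Q$, the edge $f$ is known to be above $e$ if and only if $e,f\in Q$ and $f\succ e$.
\end{observation}

The arguments of \cite[Section 4]{RGM16} treat the conclusion of Observation~\ref{obs:tie} as holding for all partial orders. This amounts to omitting the transitive closure, and we call it the \emph{direct convention}. The two conventions coincide for \smti. For \smpi\ we prove our lower bound under each of them.

\subsection{The online problem}
\begin{definition}
Let $\OPT(I,\succ)$ be the minimum size of a sufficient set. An \emph{online algorithm} is given $I$ but not $\succ$. It chooses interviews one at a time, sees their outcomes, and may stop only when its set of interviews is sufficient. It is \emph{$c$-competitive} on a class of instances if, for each $I$ in the class and each $\succ$ extending $I$, its expected number of interviews is at most $c\cdot\OPT(I,\succ)$.
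\end{definition}

Finding a smallest sufficient set when $\succ$ is given is the problem \minicr\ of \cite{RGM16}. A single interview reveals nothing, so either $\OPT=0$ or $\OPT\ge2$. The first case can be recognized without interviews. Hence the na\"ive strategy is $(n^2/2)$-competitive.

Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} proves the rounding theorem and then presents and analyzes the algorithm. Section~\ref{sec:conc} lists some open questions.

\section{Lower bounds}
\label{sec:lower}
\subsection{Preliminaries}
Each of our instances has a \emph{default} profile under which all stable matchings are expensive to certify. It also has many edges, called \emph{gates}, such that moving any one of them in one list creates a cheap stable matching.

\begin{lemma}\label{lem:hide}
Let $\OPT(I,\succ)\ge N\ge1$, and let $\gamma_1,\dots,\gamma_N$ be distinct edges. Suppose that for each $i$ there is a profile $\succ^i$ extending $I$ that differs from $\succ$ only in the position of $\gamma_i$ in one list, with $\OPT(I,\succ^i)\le2$. Then every randomized online algorithm holds at least $N/2$ interviews in expectation on some $\succ^i$.
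\end{lemma}
\begin{proof}
Fix the random bits. On $\succ$ the algorithm holds at least $N$ interviews. Let $p_i$ be the position of $\gamma_i$ among the first $N$ of them, and let $p_i=N$ if it is absent. Until $\gamma_i$ is interviewed, the known orders under $\succ$ and $\succ^i$ are identical. So the algorithm holds at least $p_i$ interviews on $\succ^i$. We have $\sum_ip_i\ge1+2+\dots+N$. Now average over $i$ and the random bits.
\end{proof}

In this situation $I$ has no super-stable matching, so in fact $\OPT(I,\succ^i)=2$.

A \emph{ladder} is a set of agents together with pairwise disjoint perfect matchings $L_0,\dots,L_r$ on that set. The edges of $L_j$ have \emph{level} $j$. Among these edges, the men prefer lower levels and the women prefer higher levels. An agent matched by an edge of $L_j$ is \emph{at level $j$}.

\begin{lemma}\label{lem:ladder}
Suppose that each $L_j$ is contained in some stable matching. Let $\mu$ be a stable matching that matches all agents of the ladder by ladder edges, and let $1\le j\le r$. In each connected component of $L_{j-1}\cup L_j$, either all agents or none are at level at least $j$ in $\mu$.
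\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:opp} to $\mu$ and a stable matching containing $L_j$. For $(m,w)\in L_j$, it shows that $m$ is at a level below $j$ in $\mu$ if and only if $w$ is. Likewise, for $(m,w)\in L_{j-1}$, the man is at a level above $j-1$ if and only if the woman is.
\end{proof}

\subsection{Lists with ties}
We first build a \emph{skeleton} with integer parameters $1\le r\le b$. Unless we say otherwise, all comparisons are known initially.

A \emph{ring} is a ladder with $2b$ men and $2b$ women, each side indexed by $\mathbb Z_{2b}$, and with levels $0,\dots,r$. At level $j$, man $u$ is matched to woman $u+j$ if $u$ is even, and to woman $u-j$ if $u$ is odd. The even men are called \emph{leaders}. The components of $L_{j-1}\cup L_j$ are 4-cycles: leader $u$ shares the women $u+j-1$ and $u+j$ with the odd man $u+2j-1$. We call these cycles the \emph{swaps of layer $j$}.

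Take ten rings, arranged in five \emph{groups} of two. Number the $10b$ leaders group by group, alternating between the two rings within each group. Cyclically consecutive leaders then lie in different rings. Order all swaps by layer, and within a layer by leader.

Let $\sigma,\sigma'$ be consecutive swaps in this order, with layers $j,j'$ and leaders $m,m'$. Let $w$ be the level-$j$ partner of $m$. Add the edge $(m',w)$, called the \emph{link} from $\sigma$ to $\sigma'$. The man $m'$ ranks it between his edges of levels $j'-1$ and $j'$. In the default profile, $w$ ranks it between her edges of levels $j-1$ and $j$. A link joins different rings, so it is not a ring edge. The links are distinct, because $m'$ determines $m$, and then $w$ determines $j$.

If $\sigma'$ lies in group 3, the link is a \emph{gate}, and initially $w$ has it tied with her edge of level $j-1$. There are $2br$ gates, and their women lie in groups 2 and 3. To \emph{open} a gate is to reverse the true order of the two edges in its tie.

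A \emph{state} is a set $U$ of swaps that, for some $j\in\{1,\dots,r\}$, contains all swaps of layers below $j$ and none of layers above $j$. The matching $\mu_U$ starts from level $j-1$ in every ring and switches to level $j$ on those swaps of layer $j$ that belong to $U$. Thus an agent of a swap $\sigma$ of any layer $i$ is at level at least $i$ if and only if $\sigma\in U$. Every prefix $U$ of the order on swaps is a state, and in that case we call $\mu_U$ a \emph{prefix matching}.

\begin{lemma}\label{lem:skeleton}
\begin{enumerate}[(i)]
\item Let $U$ be a state. Every skeleton edge $e\notin\mu_U$ satisfies $f>e$ for some $f\in\mu_U$, unless $e$ is a link from a swap outside $U$ to a swap in $U$.
\item Suppose that agents and edges are added to the skeleton, keeping the default order on skeleton edges. If all prefix matchings are stable and no added edge lies in a stable matching, then every stable matching is a prefix matching.
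\end{enumerate}
\end{lemma}
\begin{proof}
(i) The endpoints of a ring edge of level $i$ share a swap of layer $i$ (if $i\ge1$) and a swap of layer $i+1$ (if $i<r$). So if the edge is not in $\mu_U$, its endpoints are both at levels below $i$ or both at levels above $i$. In the first case the man knows that he prefers his partner, and in the second case the woman knows that she prefers hers. For a link from $\sigma$ to $\sigma'$, the man knows this if $\sigma'\notin U$, and the woman knows it if $\sigma\in U$.

(ii) The link from $\sigma$ to $\sigma'$ is excluded by the matching of the prefix that ends at $\sigma$. So a stable matching $\mu$ uses only ring edges, and by Proposition~\ref{prop:opp} it matches all agents of the skeleton. Let $U$ contain a swap of layer $j$ if its agents are at level at least $j$ in $\mu$. By Lemma~\ref{lem:ladder}, this condition holds for all four agents or for none. If $\sigma\notin U$ and the next swap is in $U$, their link blocks $\mu$. Hence $U$ is a prefix, and $\mu=\mu_U$.
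\end{proof}

\begin{theorem}\label{thm:ties}
For all positive integers $b,r$ with $r\le\sqrt b$ there is an \smti\ instance with $n=20b$ and $|E|=\Theta(nr^2)$, with ties only in the women's lists, on which every randomized online algorithm holds at least $nr/20$ interviews in expectation for some profile with $\OPT=2$. Hence the competitive ratio is $\Omega(\sqrt{n|E|})$. It is $\Omega(n^{3/2})$ even if all lists are complete.
\end{theorem}
\begin{proof}
Let $N=2br$. We add \emph{ballast} edges to the skeleton. There are $8b^2$ pairs consisting of a woman of group 1 and a man of group 2 who is not a leader. Since $(r+1)N\le4b^2$, we can choose $r+1$ disjoint sets of $N$ such pairs, and give them the \emph{labels} $0,\dots,r$. Do the same with the women of group 4 and the men of group 5 who are not leaders.

A man ranks his ballast edges of label $i$, in a known strict order, immediately above his edge of level $i$. A woman has her ballast edges of label $i$ tied with her edge of level $i$, and truly prefers the ring edge to all of them. There are $20b(r+1)$ ring edges, $10br-1$ links and $2(r+1)N$ ballast edges, so $|E|=\Theta(nr^2)$.

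\emph{The default profile is expensive.}
In a prefix matching, the woman of a ballast edge is at a level at least that of its man, because her group comes first. If the label is $i$, then either he is at a level below $i$ or she is at level at least $i$. So the edge does not block. Together with Lemma~\ref{lem:skeleton}(i), this shows that all prefix matchings are stable.

A ballast edge of label $i\ge1$ is excluded by the matching of the prefix that ends with the last swap of its woman's group in layer $i$. If a ballast edge of label 0 lay in a stable matching, its woman would be worse off than in $\mu_\emptyset$. By Proposition~\ref{prop:opp}, her level-0 partner would be better off. This is impossible, since men of groups 1 and 4 have their first choices in $\mu_\emptyset$. By Lemma~\ref{lem:skeleton}(ii), every stable matching is a prefix matching.

In a prefix matching, either all agents of groups 1 and 2 are at a common level $i$, or all agents of groups 4 and 5 are. Consider the $N$ ballast edges of label $i$ between these two groups. Each is preferred by its man to his matched edge, and is tied by its woman with hers. By Observation~\ref{obs:tie}, all of them must be interviewed before the matching is super-stable. Thus $\OPT\ge N$.

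\emph{Opening a gate makes the instance cheap.}
Open the gate from $\sigma$ to $\sigma'$, in layer $j$. Let $U$ consist of the layers below $j$, the swaps of group 1 in layer $j$, and the swaps of layer $j$ from $\sigma'$ to the end of group 4. The only link from a swap outside $U$ to a swap in $U$ is the open gate.

In $\mu_U$, groups 1 and 4 are at level $j$, and groups 2 and 5 are at level $j-1$. So a ballast edge is initially ranked below a matched edge by its man if its label is at least $j$, and by its woman otherwise. By Lemma~\ref{lem:skeleton}(i), only the gate remains. Its woman is at level $j-1$, so interviewing the two edges of her tie makes $\mu_U$ super-stable.

Lemma~\ref{lem:hide} now gives the bound $N/2=nr/20$. For the last statement, take $r=\lfloor\sqrt b\rfloor$ and append all missing pairs to the ends of the lists in a known strict order. Both endpoints know that these pairs are worse than all ring edges, so the proof is unaffected.
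\end{proof}

\subsection{Partial orders}
\begin{theorem}\label{thm:posets}
On \smpi\ instances every randomized online algorithm has competitive ratio $\Omega(n^2)$. This holds both when known orders are transitively closed and under the direct convention.
\end{theorem}
\begin{proof}
We use one construction for each convention.

\medskip\noindent\textbf{With transitive closure.}
A \emph{wheel} of size $s$ is a ladder with $s$ men and $s$ women in which level $j$ matches man $i$ to woman $i+j$ modulo $s$. Two consecutive levels of a wheel form a connected graph. Let $b\ge2$. Take a wheel $C$ with men $u_1,\dots,u_b$, women $v_1,\dots,v_b$ and levels $0,\dots,b-1$. Take wheels $S_0,\dots,S_b$ with levels 0 and 1, where $S_0$ and $S_b$ have size $b$ and the others have size 2. In each $S_c$ choose an edge $(p_c,w_c)$ of level 0 and a man $q_c\ne p_c$. Add the following.
\begin{itemize}
\item For $1\le c\le b$, the edge $A_c=(q_{c-1},w_c)$. Both endpoints rank it between their two wheel edges.
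\item For $1\le c<b$, the edge $B_c=(p_c,v_c)$. The man ranks it between his two wheel edges, and the woman ranks it between her edges of levels $c-1$ and $c$.
\item For $1\le c<b$ and $1\le i\le b$, the \emph{gate} $(u_i,w_c)$. The man ranks it between his edges of levels $c-1$ and $c$.
\item Men $h_1,\dots,h_b$, each with a private partner whom he ranks first, and all edges $(h_i,w_c)$ with $1\le c<b$.
\item A set of $b$ extra men adjacent to all women of $S_0$, who tie these edges with their level-0 edges. Likewise, a set of $b$ extra women adjacent to all men of $S_b$, who tie these edges with their level-1 edges. In each such tie the wheel edge is truly best.
\end{itemize}
For $1\le c<b$, the initial order of $w_c$ contains the chain
\[
\text{level-0 edge}<A_c<(h_1,w_c)<\dots<(h_b,w_c)<\text{level-1 edge}.
\]
The gate $(u_i,w_c)$ lies below the elements of this chain that are strictly above $(h_i,w_c)$, and is incomparable with everything else. All comparisons not yet specified are fixed arbitrarily and are known. In the default profile, the gates come last in the list of $w_c$. We have $n=7b-2$.

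Under the default profile, start with all wheels at level 0, the men $h_i$ with their private partners, and the extra agents unmatched. Raise $C$ one level at a time to $b-1$. Then raise $S_b,S_{b-1},\dots,S_0$ in turn. When each wheel is at a single level, the only edges that can block are $A_c$, if $S_{c-1}$ is raised and $S_c$ is not, and $B_c$, if $S_c$ is raised and $C$ is below level $c$. So all matchings in this sequence are stable.

The first matching excludes the gates, and the last excludes the edges $(h_i,w_c)$. The matching just before $S_b$ is raised excludes all $B_c$, and the one just after $S_c$ is raised excludes $A_c$. By Proposition~\ref{prop:opp} and Lemma~\ref{lem:ladder}, every stable matching leaves the extra agents unmatched and has each wheel at a single level. Because of the edges $A_c$, it has $S_0$ at level 0 or $S_b$ at level 1. In either case Observation~\ref{obs:tie} forces $b^2$ interviews with extra agents. Thus $\OPT\ge b^2$.

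Now move one gate $(u_i,w_c)$ to the position immediately above $(h_i,w_c)$ in the true order of $w_c$, and interview these two edges. By transitivity, $w_c$ knows that this gate is above her level-0 edge, above $A_c$, and above $(u_{i'},w_c)$ for all $i'<i$.

Put $S_0,\dots,S_{c-1}$ at level 1, put $S_c,\dots,S_b$ at level 0, and put $C$ at level $c-1$, keeping the men $h_1,\dots,h_b$ with their private partners. Then move $u_1,\dots,u_{i-1}$ to level $c$, match $u_i$ to $w_c$, and match $p_c$ to $v_c$. This is a matching, since $v_c$ was the partner of $u_1$. We check that every other edge is known to be below a matched edge.
\begin{itemize}
\item Each agent of $C$ has an edge ranked weakly between his or her edges of levels $c-1$ and $c$. So an unused edge of $C$ is rejected by its woman if its level is at most $c-1$, and by its man otherwise. In the same way, unused edges of the wheels $S_0,\dots,S_b$ are rejected by their women at level 0 and by their men at level 1. For $w_c$ this uses the interviews.
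\item For $c'<c$, the edges $A_{c'}$, $B_{c'}$ and the gates at $w_{c'}$ are rejected by their women. For $c'>c$ they are rejected by their men.
\item The edge $A_c$ and the gates $(u_{i'},w_c)$ with $i'<i$ are rejected by $w_c$. Those with $i'>i$ are rejected by their men, who are at level $c-1$.
\item The men $h_1,\dots,h_b$ have their first choices. The edges to extra agents are rejected because $S_0$ is at level 1 and $S_b$ is at level 0.
\end{itemize}
So the matching is super-stable after two interviews. Lemma~\ref{lem:hide} applies with $N=b(b-1)$.

\medskip\noindent\textbf{Under the direct convention.}
Take the skeleton with $r=b$. Add $b$ isolated women, and $b$ extra men who are adjacent to all women of groups 1 and 5 and truly come last in their lists. Call a level \emph{good} for group 1 if it is $0$ modulo 3, and good for group 5 if it is $1$ modulo 3. Weaken the initial orders of the women in these two groups: now $f>e$ holds if and only if $f\succ e$ and $f$ is a ring edge of a good level. This relation is transitive.

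Under the default profile, the prefix matchings are stable and leave the extra men unmatched. By Proposition~\ref{prop:opp} and Lemma~\ref{lem:skeleton}(ii), they are the only stable matchings. In a prefix matching, the level of a woman of group 1 exceeds that of a woman of group 5 by 0 or 1, so the two levels cannot both be good. Hence in one of the two groups no woman is at a good level. All $4b^2$ edges between that group and the extra men must be interviewed, so $\OPT\ge4b^2$.

Now open a gate from $\sigma$ to $\sigma'$ in a layer $j\equiv1\pmod3$. Let $U$ consist of the layers below $j$ and the swaps of layer $j$ from $\sigma'$ onwards. In $\mu_U$ all women of groups 1 and 5 are at good levels, so the conclusion of Lemma~\ref{lem:skeleton}(i) still holds, and these women know that they prefer their partners to the extra men. As before, two interviews make $\mu_U$ super-stable. Lemma~\ref{lem:hide} applies with $N=2b\lceil b/3\rceil$, and $n=21b$.
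\end{proof}

Both theorems extend to all large $n$ by adding couples who know that they rank each other first.

\section{An optimal polynomial-time algorithm for lists with ties}
\label{sec:upper}
\subsection{Rounding nearly stable fractional matchings}
In this subsection we fix a strict profile $\succ$. A \emph{fractional matching} is a vector $x\in\mathbb R_{\ge0}^E$ with $x(E(a))\le1$ for every agent $a$.

\begin{definition}
Let $\eps\ge0$. A fractional matching $x$ has \emph{defect at most $\eps$} if
\begin{equation}\label{eq:defect}
x_e+\sum_{f\succ e}x_f\ge1-\eps\qquad\text{for all }e\in E.
\end{equation}
Given $x$ and a matching $\nu$, let $\alpha_\nu(a)$ be the total $x$-value of the edges that agent $a$ strictly prefers to his or her outcome in $\nu$.
\end{definition}

The next lemma says that a woman with large $\alpha_\nu$ leads to a rotation that does not push any man too far down his list.

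\begin{lemma}\label{lem:rotation}
Let $x$ have defect at most $\eps$, let $\nu$ be stable, and let $w_0$ be a woman with $\alpha_\nu(w_0)>2n\eps$. Then there is a stable matching $\nu'\ne\nu$ in which no woman is worse off, and in which every man $m$ whose partner has changed satisfies
\[
\alpha_{\nu'}(m)\le1-\alpha_\nu(w_0)+n\eps.
\]
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_\nu$. Let $E_0$ be the set of edges excluded by $\nu$. Let $E_1$ be the set of edges with an unmatched endpoint; by stability, the other endpoint is matched and prefers his or her partner. Let $E_2$ be the set of remaining edges. Each edge of $E_2$ has two matched endpoints, and either lies in $\nu$ or is preferred to $\nu$ by exactly one endpoint.

For a matched man $m$, with $e=(m,w)\in\nu$, define
\[
s(m)=\alpha(m)+\alpha(w)+x_e-1+\eps,\qquad d(m)=x(E_0\cap E(m)),\qquad u(m)=1-x(E(m)).
\]
All three are non-negative, the first by \eqref{eq:defect}. Sums over $m$ below range over the matched men. We have $\sum_ms(m)=x(E_2)-(1-\eps)|\nu|$ and $\sum_md(m)=x(E_0)$. Summing $x(E(a))$ over all matched agents gives
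\[
2x(E_2)+2x(E_0)+x(E_1)\le2|\nu|-\sum_mu(m).
\]
With $\Delta=\sum_m(s(m)+d(m))$, it follows that
\begin{equation}\label{eq:budget}
2\Delta+x(E_1)+\sum_mu(m)\le2n\eps.
\end{equation}

For $e=(m,w)\in\nu$, let $g(m)$ be the best edge of $m$ below $e$ whose woman prefers it to her outcome in $\nu$, if there is such an edge. Put
\[
\beta(m)=\alpha(m)+x_e+d(m)=1-\eps-\bigl(\alpha(w)-s(m)-d(m)\bigr).
\]
The edges of $m$ strictly between $e$ and $g(m)$ lie in $E_0$. So the edges that $m$ prefers to $g(m)$ have total value at most $\beta(m)$. If $g(m)=(m,w')$, then $g(m)$ and all edges that $w'$ prefers to it are counted in $\alpha(w')$. Hence \eqref{eq:defect}, applied to $g(m)$, gives
\begin{equation}\label{eq:step}
\alpha(w')\ge1-\eps-\beta(m)=\alpha(w)-s(m)-d(m).
\end{equation}
If $g(m)$ does not exist, all edges of $m$ below $e$ lie in $E_0$. Then $1-u(m)\le\beta(m)$, and so
\begin{equation}\label{eq:stuck}
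\alpha(w)-s(m)-d(m)\le u(m).
\end{equation}

Now walk from $w_0$, letting $m_i$ be the partner of $w_i$ and letting $w_{i+1}$ be the woman of $g(m_i)$. An unmatched woman $w$ has $\alpha(w)\le x(E_1)\le2n\eps$, so $m_0$ exists. As long as $m_0,\dots,m_i$ are distinct, \eqref{eq:step} and \eqref{eq:budget} give
\begin{equation}\label{eq:walk}
\alpha(w_i)-s(m_i)-d(m_i)\ge\alpha(w_0)-\Delta>x(E_1)+\sum_mu(m).
\end{equation}
By \eqref{eq:stuck}, the edge $g(m_i)$ exists. By \eqref{eq:step}, we have $\alpha(w_{i+1})>x(E_1)$, so $w_{i+1}$ is matched. The walk therefore continues until it first closes a cycle.

Obtain $\nu'$ by giving each man $m_i$ on this cycle the edge $g(m_i)$. The women on the cycle improve, and the other women keep their outcomes. By \eqref{eq:walk} and \eqref{eq:budget},
\[
\alpha_{\nu'}(m_i)\le\beta(m_i)\le1-\alpha(w_0)+\Delta\le1-\alpha(w_0)+n\eps.
\]
Finally, suppose that $(m,w)$ blocks $\nu'$. Then $w$ also prefers this edge to her outcome in $\nu$. As $\nu$ is stable, $m$ prefers his edge in $\nu$ to it. So $m$ is on the cycle, and by definition $g(m)$ is at least as good for him as $(m,w)$. This is a contradiction.
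\end{proof}

\begin{theorem}\label{thm:rounding}
Let $x$ be a fractional matching with defect at most $\eps$, and let $2n\eps\le t\le1-n\eps$. Then there is a stable matching $\nu$ with
\[
\alpha_\nu(m)\le t\quad\text{for all }m\in M,\qquad\alpha_\nu(w)\le1-t+n\eps\quad\text{for all }w\in W.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rotation} with the two sides exchanged, every man has $\alpha$-value at most $2n\eps\le t$ in the man-optimal stable matching. Among the stable matchings that satisfy the men's inequalities, choose $\nu$ to be Pareto optimal for the women. Suppose that $\alpha_\nu(w_0)>1-t+n\eps$ for some woman $w_0$. This bound is at least $2n\eps$, so Lemma~\ref{lem:rotation} applies. The matching $\nu'$ still satisfies the men's inequalities, contrary to the choice of $\nu$.
\end{proof}

\subsection{The algorithm}
From now on $I$ is an \smti\ instance with $E\ne\emptyset$. Each edge lies in two ties, one at each endpoint.

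For a budget $k$, a set $Q$ of interviewed edges and a set $D$ of \emph{discarded} edges, we define a linear system $\mathrm{LP}(k,Q,D)$. All its variables lie in $[0,1]$. The variable $x_e$ stands for matching $e$, and $y_e$ for interviewing $e$. For each ordered pair with $f\sim e$, the variable $z_{fe}$ stands for the claim that $f$ is matched and $f\succ e$. The constraints are
\begin{align}
x(E(a))&\le1&&\text{for every agent }a,\tag{L1}\label{L1}\\
x_e+\sum_{f>e}x_f+\sum_{f\sim e}z_{fe}&\ge1&&\text{for every }e,\tag{L2}\label{L2}\\
z_{fe}&\le\min\{x_f,y_f\}&&\text{whenever }f\sim e,\tag{L3}\label{L3}\\
\sum_{f\sim e}z_{fe}&\le y_e&&\text{for every }e,\tag{L4}\label{L4}\\
y(E)&\le k,\tag{L5}\label{L5}\\
z_{fe}&=0&&\text{if }f\sim e,\ e,f\in Q\text{ and }e\succ f,\tag{L6}\label{L6}\\
x_e&=0&&\text{if }e\in D.\tag{L7}\label{L7}
\end{align}
They depend only on $I$ and the outcomes of the interviews in $Q$.

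Let $\rho=\sqrt{n|E|}$ and $R=\lceil6\rho\rceil$. The algorithm stops at once if $I$ has a super-stable matching. Otherwise it runs \emph{phases} with $k=2,4,8,\dots$. Each phase starts afresh with $Q=D=\emptyset$ and with counters $\load(e)=\mass(e)=0$ for all $e$. An interview held in an earlier phase need not be repeated, but its outcome is ignored until the edge enters $Q$ again. A phase consists of $R$ \emph{rounds} of the following form.
\begin{enumerate}
\item Find a solution $(x,y,z)$ of $\mathrm{LP}(k,Q,D)$. If there is none, go to the next phase.
\item Add $y_e$ to $\load(e)$ for every $e$. Add $\min\{x_e,y_e\}$ to $\mass(e)$ for every $e\notin Q$.
\item Interview every $e\notin Q$ with $\load(e)\ge1$, and add it to $Q$.
\item For every tie $T$ with $\mass(T)>4k+2$, add all edges of $T\setminus Q$ to $D$.
\end{enumerate}

The first phase that completes all $R$ rounds is followed by the \emph{final step}. Let $\bar x$ and $\bar y$ be the averages of $x$ and $y$ over its rounds, and put $\eps=12k/R$. If $n\eps>1/6$, interview all of $E$. Otherwise, for $e=(m,w)$ define
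\[
a_e=\bar x(\{f\in E(m):f>e\}),\qquad b_e=\bar x(\{f\in E(w):f>e\}),
\]
and define the \emph{windows}
\[
F_t=\{e\in E:\ a_e\le t\le1-b_e+n\eps\}.
\]
Interview all edges of a smallest window $F_t$ with $1/3\le t\le5/6$. The algorithm then stops.

\subsection{Analysis}
\begin{observation}\label{obs:load}
The following hold within a phase.
\begin{enumerate}[(i)]
\item The sum of $y_e$ over the rounds that begin with $e\notin Q$ is less than $2$. In particular $\mass(e)<2$.
\item If $f\sim e$ and $e\succ f$, then the sum of $z_{fe}$ over all rounds is less than $2$.
\item At most $kR$ interviews are held in the rounds.
\end{enumerate}
\end{observation}
\begin{proof}
An edge enters $Q$ in the round in which its load reaches 1, and each round adds at most 1 to this load. This gives (i), and with \eqref{L5} it gives (iii). For (ii), note that $z_{fe}\le\min\{y_e,y_f\}$. Once the sum reaches 1, both edges enter $Q$, and \eqref{L6} applies from then on.
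\end{proof}

Step 4 prevents the solutions from relying on one new edge of a tie after another. The next lemma shows that this step does not destroy an optimal offline solution.

\begin{lemma}\label{lem:feasible}
A phase with $k\ge\OPT(I,\succ)$ completes all $R$ rounds.
\end{lemma}
\begin{proof}
Let $Q^*$ be a smallest sufficient set, and let $\mu^*$ be super-stable after $Q^*$. For each $e\notin\mu^*$ choose an edge $c(e)\in\mu^*$ that is then known to be above $e$. Let $P=\{e\notin\mu^*:c(e)\sim e\}$. By Observation~\ref{obs:tie}, both $e$ and $c(e)$ lie in $Q^*$ for $e\in P$. In particular $|P|\le k$.

Take for $x$ and $y$ the indicator vectors of $\mu^*$ and $Q^*$. Set $z_{c(e)e}=1$ for $e\in P$, and set all other $z$-variables to zero. This satisfies \eqref{L1}--\eqref{L6} for every $Q$. So it suffices to show that no edge of $\mu^*$ is ever discarded.

Consider an execution of Step 4, a tie $T$ of an agent $a$, and an edge $g\in(\mu^*\cap T)\setminus Q$. We must show that $\mass(T)\le4k+2$. Let $S=T\setminus(P\cup\{g\})$, and let $H$ be the set of edges whose two endpoints are both matched in $\mu^*$. For $f\in S$ we have $c(f)>f$ and $g\sim f$. So $c(f)$ meets $f$ at its endpoint other than $a$, and $S\subseteq H$.

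Let $(x,y,z)$ be the solution in any round so far, and sum \eqref{L2} over $e\in\mu^*$. We bound the terms $x_f$ and $z_{fe}$ that a given edge $f$ contributes.
\begin{itemize}
\item An edge $f\in\mu^*$ contributes $x_f$, to its own constraint only.
\item An edge $f\notin\mu^*$ does not satisfy $f>c(f)$. So it contributes $z_{fc(f)}$ to the constraint of $c(f)$ if $f\in P$, and nothing otherwise.
\item An edge $f\notin\mu^*$ can contribute to one further constraint, and only if $f\in H$. This term is at most $x_f$. For $f\in S$ it equals $z_{fg}$.
\end{itemize}
Therefore
\[
|\mu^*|\le x(H\setminus S)+\sum_{f\in S}z_{fg}+\sum_{f\in P}z_{fc(f)}.
\]
On the other hand, \eqref{L1} gives $x(H)\le|\mu^*|$. Using \eqref{L4} for $g$, we obtain
\[
x(S)\le y_g+\sum_{f\in P}z_{fc(f)}.
\]
Now sum over the rounds so far. Since $g\notin Q$, we have $\mass(g)\le\load(g)<1$. Since $c(f)\succ f$, Observation~\ref{obs:load}(ii) yields $\mass(S)\le1+2k$. Observation~\ref{obs:load}(i) yields $\mass(T\cap P)\le2k$. Altogether $\mass(T)\le4k+2$.
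\end{proof}

\begin{lemma}\label{lem:defect}
If a phase completes all $R$ rounds, then $\bar x$ has defect at most $\eps=12k/R$ with respect to the true profile.
\end{lemma}
\begin{proof}
By \eqref{L1}, a round adds at most 1 to the mass of a tie. Once this mass exceeds $4k+2$, every edge of the tie is in $Q\cup D$, and the mass grows no further. So every tie has mass at most $4k+3$ at the end of the phase.

Fix an edge $e$. Call a term $z_{fe}$ of its constraint \eqref{L2} \emph{false} if $e\succ f$. By \eqref{L3}, the other terms of the constraint sum to at most $x_e+\sum_{f\succ e}x_f$. It remains to bound the sum of the false terms over all rounds.

The rounds that begin with $e\notin Q$ contribute less than 2, by \eqref{L4} and Observation~\ref{obs:load}(i). In a round that begins with $e\in Q$, a false term $z_{fe}$ is positive only if $f\notin Q$, by \eqref{L6}. By \eqref{L3}, it is then at most the amount added to $\mass(f)$ in that round. These rounds therefore contribute at most the mass of the two ties that contain $e$. The total is at most $2+2(4k+3)\le12k$, as $k\ge2$. Dividing by $R$ gives \eqref{eq:defect}.
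\end{proof}

\begin{lemma}\label{lem:final}
The set interviewed in the final step is sufficient and has at most $12k\rho$ edges.
\end{lemma}
\begin{proof}
Note that $n\eps|E|=12k\rho^2/R\le2k\rho$. If $n\eps>1/6$, the set is $E$. This set is sufficient, and $|E|<6n\eps|E|\le12k\rho$.

Suppose that $n\eps\le1/6$, and let $1/3\le t\le5/6$. By Lemma~\ref{lem:defect}, Theorem~\ref{thm:rounding} applies to $\bar x$ and $t$. Let $\nu$ be the stable matching that it provides, and consider $e=(m,w)\notin F_t$.

If $a_e>t$, then $\nu$ matches $m$ in a strictly better tie than that of $e$. For otherwise he would prefer all edges counted in $a_e$ to his outcome, and $\alpha_\nu(m)\ge a_e>t$. Likewise, if $b_e>1-t+n\eps$, then $\nu$ matches $w$ in a strictly better tie than that of $e$. So every edge outside $F_t$ is initially ranked below an edge of $\nu$. In particular $\nu\subseteq F_t$. For $e\in F_t\setminus\nu$, stability gives an $f\in\nu$ with $f\succ e$, and both edges lie in $F_t$. Hence $\nu$ is super-stable after the interviews $F_t$.

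It remains to find a small window. The values of $t$ with $e\in F_t$ form a possibly empty interval. By \eqref{L2} and \eqref{L4} we have $1-a_e-b_e\le\bar x_e+\bar y_e$, so its length is at most $\bar x_e+\bar y_e+n\eps$. Also $\bar x(E)\le\min\{n,|E|\}\le\rho$. The average of $|F_t|$ over $t\in[1/3,5/6]$ is therefore at most
\[
2\bigl(\bar x(E)+\bar y(E)+n\eps|E|\bigr)\le2(\rho+k+2k\rho)\le12k\rho.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic polynomial-time online algorithm that, for every \smti\ instance $I$ and every true profile $\succ$, finds a super-stable matching after at most $52\sqrt{n|E|}\cdot\OPT(I,\succ)$ interviews.
\end{theorem}
\begin{proof}
If $\OPT=0$, no interview is held. Otherwise $\OPT\ge2$, and by Lemma~\ref{lem:feasible} the last phase has $k<2\,\OPT$. By Observation~\ref{obs:load}(iii), the rounds of all phases together use at most $2kR\le14k\rho$ interviews. By Lemma~\ref{lem:final}, the final step uses at most $12k\rho$ more, and after it a super-stable matching exists. The total is at most $26k\rho\le52\rho\cdot\OPT$.

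There are $O(\log n)$ phases, each solving at most $R$ linear systems of polynomial size. The counters are sums of polynomially many rationals of polynomial length. A smallest window is found by sorting the endpoints of the $|E|$ intervals. The matching itself is computed from the known orders by the algorithm of \cite{RCIIL14}.
\end{proof}

Together with Theorems~\ref{thm:ties} and~\ref{thm:posets} and the na\"ive strategy, this gives the following.

\begin{corollary}
For deterministic and for randomized algorithms, the optimal competitive ratio is $\Theta(n^{3/2})$ on \smti\ instances and $\Theta(n^2)$ on \smpi\ instances.
\end{corollary}

\section{Conclusion and Future Work}
\label{sec:conc}
We have determined the competitive ratio of online interviewing against the benchmark of \cite{RGM16}, up to constant factors. For lists with ties it is $\Theta(n^{3/2})$, and it can be attained in polynomial time although the benchmark is NP-hard to compute. For arbitrary partial orders, no strategy improves on the order of the na\"ive ratio.

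Our lower bounds use profiles with $\OPT=2$, so they do not determine the best guarantee as a function of both $n$ and $\OPT$. This matters in particular if partners are required to interview each other, since the offline cost is then at least the size of the matching. The $\Omega(n^{3/2})$ bound also uses long ties, and we do not know the optimal ratio when ties have bounded length. Many-to-one markets, and bounds on the number of interviews of each individual agent, remain open as well.

\end{document}
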